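# Pure Strategies for Multiple ω-Regular Objectives: Finite Memory and Decidability in Fair-Coin MDPs

Claude

*Autonomous unpublished manuscript*

Weighted and lexicographic preferences over ω-regular objectives admit optimal pure finite-memory strategies in Markov decision processes (MDPs). Other requirements, such as a lower bound on every objective, are normally met by randomising. Without randomisation the achievable probability vectors can form a Cantor set, and for arbitrary rational transition probabilities the achievability problem contains the open target discounted-sum problem. We solve it for MDPs whose nonzero transition probabilities are powers of $1/b$ for a single integer $b\ge2$, which include all fair-coin MDPs. For these MDPs, given any number of ω-regular objectives and any Boolean combination of rational linear inequalities on their probabilities, it is decidable whether a pure strategy meets the requirement. If one does, then so does a pure finite-memory strategy. In particular, one can decide whether a given pure finite-memory strategy is Pareto optimal among pure strategies. Already for fair coins, achievability is EXPSPACE-hard when the number of objectives is part of the input, and it is undecidable whether finite memory attains a lexicographic optimum under threshold constraints.

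Additional Key Words and Phrases: Multi-objective MDPs, ω-regular objectives, pure strategies, Pareto optimality, well-quasi-orders

## 1 INTRODUCTION

A decision maker with several ω-regular objectives must say how to trade one against another. Hahn et al. [14] treat two ways of doing so, weights and lexicographic priorities, and translate both to scalar rewards for reinforcement learning (RL). Their proofs rest on the fact that, for these preferences, some optimal strategy is *pure* (it never randomises) and has *finite memory*. A greedy learner on a finite product MDP returns strategies of exactly this kind. They are also attractive in deployment, because their decisions are reproducible [9].

Many requirements are neither weighted nor lexicographic. One may demand a minimum probability for each objective, or equal treatment of two of them. Such queries reduce to linear programming if strategies may randomise [11]. For pure strategies, the known general algorithms fix the memory in advance [9].

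**Pure Multi-objective Synthesis.** *Given an MDP and a linear requirement on the probabilities of several ω-regular objectives, can one decide whether a pure strategy meets it? If one does, is finite memory enough?*

### 1.1 Pareto Optimality and Pure Strategies

Sweeping through weights, as in [14], explores a convex Pareto curve. The Pareto curve of pure strategies need not be convex.

*Example 1.1 (Two Clients).* In each round, an agent selects one of two clients and two fair coins are tossed. If both show heads, a new round begins. Otherwise, the selected client is served and the process ends. Objective $i$ is to serve client $i$.

A pure strategy serves the first client with probability $x=\sum_{t\ge0}3d_t4^{-t-1}$, where $d_t\in\{0,1\}$, and the second with probability $1-x$. The pure Pareto curve is therefore a Cantor set. It contains $(1/5,4/5)$ but not $(1/2,1/2)$.

Suppose now that the agent first observes the roll of a four-sided die. Then $x$ is an average of four points of the Cantor set, and every $x\in[0,1]$ is possible. Choices on different histories can thus compensate for each other. In general, the number of histories to be coordinated grows without bound. ◀

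### 1.2 Fair and Biased Coins

*Example 1.2 (A Biased Coin).* Let a new round begin with probability $\lambda$, so that $x=(1-\lambda)\sum_t d_t\lambda^t$. For $\lambda=2/3$, every $x\in[0,1]$ is achievable. Finite memory makes $(d_t)$ ultimately periodic and gives $x$ an odd denominator, so $(1/2,1/2)$ needs infinite memory (cf. [2, 4]). For general rational $\lambda$, achievability of $(x,1-x)$ is the target discounted-sum problem, which is open [1, 2]. ◀

We consider MDPs in which chance rolls one kind of fair die and the result is visible. The robot grid worlds of [14] with $\mathbf p=1/2$ are examples. This is a real restriction: simulating a biased coin by fair ones gives a pure strategy additional observations.

### 1.3 Contributions

For known MDPs whose nonzero transition probabilities are powers of $1/b$, we answer both questions positively (Theorem 3.1). There is no restriction on the graph of the MDP, the number of objectives, or the memory of the strategy. Strict inequalities are allowed.

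We regard the histories of a given length as a population that jointly owes an integer vector. A well-quasi-order on such populations gives finite memory and decides non-strict thresholds. Strict inequalities need more, and our main technical result is that the set of populations that can pay their debt is effectively Presburger definable (Theorem 5.1).

Section 6 shows that these populations can act as counters. This yields EXPSPACE-hardness, and undecidability for lexicographic optima under threshold constraints.

## 2 PRELIMINARIES

We write $\mathbf 1_i$ for a unit vector and $\mathbf 1_I=\sum_{i\in I}\mathbf 1_i$. For a finite set $G$ of vectors, $\mathbb NG$ and $\mathbb ZG$ are the sets of its combinations with natural and integer coefficients, respectively.

### 2.1 Markov Decision Processes: The Model

An MDP has finitely many states and actions, an initial state, and a rational distribution over successors for each available action. Every state has an available action, and transitions carry labels from a finite alphabet. For an integer $b\ge2$, the MDP is *$b$-ary* if every nonzero transition probability belongs to $\{1,b^{-1},b^{-2},\dots\}$. It is a *fair-coin MDP* if these probabilities belong to $\{1,1/2\}$. An action is *random* at a state if it has at least two successors there.

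A strategy maps finite runs to distributions over available actions. It is *pure* if these are point distributions, and has *finite memory* if a finite automaton reading the run computes it.

An *end-component* is a set of states, each with a nonempty set of actions, that is closed under these actions and strongly connected by them. Under every strategy, the state-action pairs that occur infinitely often almost surely form an end-component [8].

### 2.2 ω-Regular Languages: The Objectives

Objectives $\varphi_1,\dots,\varphi_k$ are given by Büchi automata over the labels. The *vector* of a strategy $\sigma$ is
$$p(\sigma)=(\Pr{}^\sigma(\varphi_1),\dots,\Pr{}^\sigma(\varphi_k)).$$
We determinise the automata and take their product with the MDP. This preserves transition probabilities, as well as the vectors of pure and of pure finite-memory strategies. In the product, the objectives that a run satisfies depend only on the states that it visits infinitely often.

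**Theorem 2.1 ([7, 8, 11]).** *For each state $s$ of the product, the vectors of all strategies from $s$ form a computable rational polytope $Y_s$. For each vertex of $Y_s$, one can compute a pure finite-memory strategy that attains it.*

### 2.3 Integer Points of Cones

A *Presburger set* is a set definable in the decidable first-order theory of $(\mathbb Z,+,<)$. We use the following form of the lemmas of Gordan and Dickson.

**Lemma 2.2.** *Let $G\subseteq\mathbb Z^n$ be finite, and let $C$ be the set of integer points in the real cone generated by $G$. Then $C=C_0+\mathbb NG$ for a computable finite set $C_0\subseteq C$. Every infinite sequence $(y_i)$ in $C$ has indices $i<j$ with $y_j-y_i\in\mathbb NG$. Hence every increasing chain of subsets of $C$ that are closed under adding $G$ stabilises.*

*Proof.* Let $C_0$ consist of the integer points $\sum_g t_gg$ with all $t_g\in[0,1]$. Rounding coefficients down gives the first claim. For the second, pass to a subsequence with a constant part in $C_0$ and apply Dickson's lemma to the coefficients. The third follows by choosing a new element at each strict increase. □

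## 3 MULTI-OBJECTIVE QUERIES UNDER PURE STRATEGIES

A *query* is a subset of $\mathbb R^k$ given by a Boolean combination of linear inequalities with rational coefficients. This includes the multi-objective queries of Etessami et al. [11].

**Theorem 3.1 (Main Theorem).** *Given $b\ge2$, a $b$-ary MDP, ω-regular objectives $\varphi_1,\dots,\varphi_k$, and a query $Q$, it is decidable whether some pure strategy $\sigma$ has $p(\sigma)\in Q$. If so, then a pure finite-memory strategy with this property exists and can be computed.*

**Corollary 3.2.** *For $b$-ary MDPs with ω-regular objectives, the following hold.*

1. *Every rational vector attained by a pure strategy is attained by a pure finite-memory strategy.*
2. *It is decidable whether a given pure finite-memory strategy is Pareto optimal among all pure strategies.*
3. *The same holds for optimality under any preference whose strict part is given by a query in $2k$ variables, such as max-min, leximin, or thresholded lexicographic preference [13].*

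*Proof.* A rational point is a query. The vector of a pure finite-memory strategy is rational and computable, so the vectors that are strictly better also form a query. □

Sections 4 and 5 prove Theorem 3.1.

## 4 FROM MULTIPLE ω-REGULAR OBJECTIVES TO BRANCHING SYSTEMS

**Branching Systems.** A *branching system* with base $b\ge2$ has a finite set $S$ of states and a finite set $A$ of actions. Each action $a$ has a source state, a multiset $\mathrm{ch}(a)\in\mathbb N^S$ of fewer than $b$ *children*, and an integer *payoff* vector $e(a)$. Every state is the source of some action.

A *tree* from $s$ consists of an action with source $s$ and a tree from each of its children. Its *value* is the sum of $b^{-j-1}e(a)$ over its nodes, where $j$ is the depth of the node and $a$ is its action. This sum converges absolutely. Let $X_s$ be the set of values of trees from $s$. A tree is *regular* if it has finitely many distinct subtrees. The value of a regular tree is rational and computable.

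*Grouping $q$ levels* replaces the base by $b^q$ and the actions by the possible first $q$ levels of trees. Such an action has the nodes at depth $q$ as children and has payoff $\sum b^{q-1-j}e(a)$, summed over the first $q$ levels. Grouping preserves values and regularity.

**Key Reduction.** We now remove the end-components of the product.

**Theorem 4.1.** *From a $b$-ary MDP, ω-regular objectives, and a query $Q$, one can compute a branching system, a state $s_0$, and a query $Q'$ such that:*

1. *if some pure strategy has its vector in $Q$, then $X_{s_0}$ meets $Q'$;*
2. *from a regular tree from $s_0$ with value in $Q'$, one can compute a pure finite-memory strategy with its vector in $Q$.*

*Proof.* We work in the product, with initial state $s_0$. Call a state *mixing* if it lies in an end-component that contains a random action.

From a mixing state $s$, every rational point of $Y_s$ is attained by a pure finite-memory strategy. To see this, write the point as a rational convex combination of vertices. The strategy stays in the end-component and repeatedly returns to the random action. It turns the results into fair bits by von Neumann's method [24], and selects a vertex with the required probability by rejection sampling. It then returns to $s$ and plays the strategy for that vertex. These preparations use finite memory and end almost surely.

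The set $O$ of *outcomes* consists of the mixing states and the vectors $w\in\{0,1\}^k$. For the latter, put $Y_w=\{w\}$. Payoffs lie in $\mathbb Z^O$, and to *stop with outcome $o$* is to take a childless action with payoff $b\mathbf 1_o$. All other actions have payoff zero.

A mixing state can only stop, with itself as outcome. A *direct path* is a path through non-mixing states along transitions of probability one. A non-mixing state $s$ receives the following actions.

- It can stop with any mixing state that is reached by a direct path from $s$ and one further transition of probability one.
- It can stop with any vector $w$ that records the objectives satisfied by an infinite direct path from $s$. These vectors are computable, and each is produced by an ultimately periodic direct path.
- It can choose any random action available at the end of a finite, possibly empty, direct path from $s$.

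In the last case, Kraft's construction gives a full $b$-ary tree with one leaf per successor, a successor of probability $b^{-j}$ lying at depth $j$. The children of the action are the $b$ sons of the root. The other inner nodes become auxiliary states, each with a single action leading to its sons.

No nonempty set of states allows stopping to be avoided on all branches. Otherwise, some strategy would stay in non-mixing states and take random actions infinitely often, and its limiting end-component would be mixing. The sets of states that can avoid stopping for $j$ levels therefore decrease strictly until they are empty. If there are $n$ states, then every tree stops somewhere in its first $n$ levels. Grouping $n$ levels gives a branching system.

The value $x$ of a tree is a probability distribution on $O$. Put
$$Q'=\Big\{x\ge0:\ \sum_{o\in O}x_oY_o\ \text{ meets }\ Q\Big\}.$$
This set is defined by linear conditions on nonnegative weights of the vertices of the $Y_o$. Eliminating these weights presents it as a query.

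A pure strategy yields a tree by following each direct path to its end, or for ever. If this tree has value $x$, then conditioning on the outcome shows that the vector of the strategy lies in $\sum_ox_oY_o$. This proves (1).

For (2), the value $x\in Q'$ is rational, so there are rational $y_o\in Y_o$ with $\sum_ox_oy_o\in Q$. Follow the regular tree, using a fixed finite or ultimately periodic direct path for each action. On reaching a mixing state $o$, switch to a pure finite-memory strategy attaining $y_o$. □

## 5 FROM BRANCHING SYSTEMS TO PRESBURGER ARITHMETIC

Fix a branching system with payoffs in $\mathbb Z^k$. A *configuration* is a pair $(N,r)\in\mathbb N^S\times\mathbb Z^k$. It describes a population, with $N(s)$ *individuals* in state $s$, that owes the vector $r$. Let $W$ be the set of configurations whose individuals can each be given a tree so that the values sum to $r$.

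**Theorem 5.1.** *For every branching system, a Presburger formula for $W$ is computable. Every element of $W$ is witnessed by regular trees.*

For a multiset $z\in\mathbb N^A$ of actions, let $\mathrm{src}(z)$, $\mathrm{ch}(z)$, and $e(z)$ be its multiset of sources, its multiset of children, and its total payoff. It induces the *steps*
$$(\mathrm{src}(z),\,r)\ \longrightarrow\ (\mathrm{ch}(z),\ br-e(z)).$$
The sum of two steps is a step. Splitting trees at their roots shows that a configuration is in $W$ if, and only if, it has a successor in $W$. A *cycle* is a nonempty sequence of steps that returns to its first configuration.

### 5.1 Normal Form

For $\ell\in\mathbb R^k$, let $h_\ell$ be the unique solution of the contracting Bellman equations
$$b\,h_\ell(s)=\max_{a\text{ with source }s}\big(\ell\cdot e(a)+\mathrm{ch}(a)\cdot h_\ell\big).$$
Call the maximising actions *$\ell$-optimal*. By telescoping, the value $x$ of a tree from $s$ satisfies $\ell\cdot x\le h_\ell(s)$, with equality exactly when all its actions are $\ell$-optimal.

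It follows that the convex hull $P_s$ of $X_s$ is a computable rational polytope. Its vertices are values of trees that use one action per state. Let $P_s^\ell$ be the face of $P_s$ that maximises $\ell$. An action is $\ell$-optimal exactly when it starts a tree with value in $P_s^\ell$.

Write $s\to_\ell s'$ if $s'$ is a child of an $\ell$-optimal action at $s$, and write $\mathrm{Succ}_\ell$ for the image under this relation. We make three changes to the system.

1. Group $q$ levels, where $q$ is such that the $q$th power of every relation on $S$ is idempotent. This replaces each $\to_\ell$ by its $q$th power.
2. For each vertex $v$ of $P_s$, add a childless action at $s$ with payoff $bv$. For each action $a$ whose source $s$ is among its children, also add actions with source $s$ and the single child $s$. Their payoffs are $e(a)$ plus one vertex of $P_{s'}$ for each of the other children $s'$.
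3. Scale all payoffs by a positive integer so that all vertices are integral and all payoffs lie in $(b-1)\mathbb Z^k$, where $b$ is the new base.

The actions added in (2) abbreviate regular subtrees. They change neither the sets $X_s$ nor the relations $\to_\ell$, and regular trees using them unfold to regular trees of the old system. Scaling merely rescales $r$. It therefore suffices to prove Theorem 5.1 in this normal form, where for every $\ell$:

- $\to_\ell$ is idempotent, and in particular transitive;
- if $s\to_\ell s$, then $s$ has an $\ell$-optimal *waiting action*, whose only child is $s$.

### 5.2 From Infinite Strategies to Cycles

Let
$$G=\{(\mathbf 1_s,v): s\in S,\ v\text{ a vertex of }P_s\}.$$
Let $K$ be the real cone generated by $G$, and let $C$ be its set of integer points. Then $W\subseteq C$ and $W+\mathbb NG=W$. Write $y\preceq y'$ if $y'-y\in\mathbb NG$.

Every element of $G$ has a step to zero, by its childless action. Hence, if $y\preceq y'$, then every successor of $y$ is a successor of $y'$.

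**Lemma 5.2.** *A configuration belongs to $W$ if, and only if, it can reach a cycle. In that case it is witnessed by regular trees. Membership in $W$ is decidable.*

*Proof.* From $y_0\in W$ there is an infinite sequence of steps $y_0\to y_1\to\cdots$ within $W$. Lemma 2.2 gives $i<j$ with $y_i\preceq y_j$. Then $y_j\to y_{i+1}$, which closes a cycle.

Conversely, take a path into a cycle. At each of its finitely many positions, number the individuals, assign the actions of the step to them, and match their children with the individuals of the next position. Unfolding gives regular trees. With $z_t$ denoting the actions at time $t$, we have
$$r_0=\sum_{t<T}b^{-t-1}e(z_t)+b^{-T}r_T.\tag{1}$$
Since $r_T$ is bounded, the values of the trees sum to $r_0$.

To decide membership, explore all sequences of steps within $C$. Cut a branch when it contains $y_i\preceq y_j$ with $i<j$. The search is finite by Lemma 2.2 and König's lemma. The configuration is in $W$ exactly when some branch is cut. □

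### 5.3 From Cycles to Small Cycles

Lemma 5.2 lets us find elements of $W$, but does not tell us when we have found all the minimal ones. This subsection supplies that test.

Fix a finite set $B\subseteq W$, and put $U=B+\mathbb NG$ and $D=C\setminus U$. The set $D$ is downward closed in $C$. Assume that no step leads from $D$ into $U$, and that $D$ contains a cycle. Write the cycle as a periodic sequence of configurations $y_t=(N_t,r_t)$ and multisets of actions $z_t$, for $t\in\mathbb Z$.

Here, *bounded* means bounded by a number computable from the system and $B$, independently of the cycle.

For $\Theta\subseteq S$, let $\Gamma(\Theta,\ell)$ consist of the $(\mathbf 1_s,v)\in G$ with $s\in\Theta$ and $v\in P_s^\ell$. Call this set *stable* if $\mathrm{Succ}_\ell(\Theta)=\Theta$. Call a set $\Gamma\subseteq G$ *free at $y$* if $y+\mathbb N\Gamma\subseteq D$.

**Lemma 5.3.** *There is a stable set $\Gamma(\Theta,\ell)$, free at every $y_t$, such that all but a bounded number of the actions in each $z_t$ are $\ell$-optimal and have their source in $\Theta$.*

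*Proof.* For each face $\Phi$ of $K$, fix an integer linear form $\lambda(N,r)=\kappa\cdot N-\ell'\cdot r$ that is nonnegative on $K$ and vanishes there exactly on $\Phi$. Then $\kappa\ge h_{\ell'}$, and
$$G\cap\Phi=\Gamma(S',\ell'),\qquad\text{where } S'=\{s:\kappa(s)=h_{\ell'}(s)\}.$$

For each $f\in C_0$, the set $\{n\in\mathbb N^G:f+\sum_g n_gg\in U\}$ is an upward-closed Presburger set. Compute a bound $\beta$ on the entries of the minimal elements of these sets. Increasing a coefficient $n_g\ge\beta$ does not affect membership in $U$. We record three facts.

*(a) If $\Gamma$ is free at $y=f+\sum_gn_gg$, then so is $\Gamma\cup\{g:n_g\ge\beta\}$.* This follows from the choice of $\beta$.

*(b) If $\Gamma$ is free at $y$, then so is $G\cap\Phi$, where $\Phi$ is the least face containing $\Gamma$.* The sum $\gamma$ of $\Gamma$ lies in the relative interior of $\Phi$. Given $h\in\mathbb N(G\cap\Phi)$, we thus have $M\gamma-h\in\Phi$ for large $M$. Clearing denominators gives $h\preceq M'\gamma$ for some $M'$. Hence $y+h\preceq y+M'\gamma\in D$.

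*(c) If $\Gamma(S',\ell')$ is free at $y_t$, then $\Gamma(\mathrm{Succ}_{\ell'}(S'),\ell')$ is free at $y_{t+1}$.* Let $g=(\mathbf 1_{s'},v')$ belong to the latter set. Choose an $\ell'$-optimal action $a$ at some $s\in S'$ with child $s'$. Assign $v'$ to this child, and assign vertices of their $\ell'$-optimal faces to the others. Let $v$ be the sum of the assigned vertices.

The rational point $x=(e(a)+v)/b$ lies in $P_s^{\ell'}$. So a positive multiple $M(\mathbf 1_s,x)$ lies in $\mathbb N\Gamma(S',\ell')$. It steps to $M(\mathrm{ch}(a),v)\succeq g$. Add any number of such steps to $y_t\to y_{t+1}$. The source stays in $D$ and the target stays in $C$, so the target is in $D$. Downward closure gives (c).

By (c) and periodicity, a stable set that is free at one $y_t$ is free at all of them. The empty set is such a set. Choose an inclusion-maximal one, $\Gamma=\Gamma(\Theta,\ell)$.

Fix $t$ and write $y_t=f+\sum_gn_gg$. Let $\Phi$ be the least face containing $\Gamma$ and all $g$ with $n_g\ge\beta$, and let $\lambda,\kappa,\ell',S'$ be its data. By (a), (b), and (c), the set
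$$\Gamma'=\Gamma(\mathrm{Succ}_{\ell'}(S'),\ell')$$
is free at $y_{t+1}$. It is stable because $\to_{\ell'}$ is idempotent.

Since $\Gamma\subseteq\Phi$, we have $\Theta\subseteq S'$ and $P_s^\ell\subseteq P_s^{\ell'}$ for $s\in\Theta$. Thus $\ell$-optimal actions in $\Theta$ are $\ell'$-optimal, and $\Theta=\mathrm{Succ}_\ell(\Theta)\subseteq\mathrm{Succ}_{\ell'}(S')$. So $\Gamma\subseteq\Gamma'$, and maximality yields
$$\mathrm{Succ}_{\ell'}(S')=\Theta,\qquad P_s^{\ell'}=P_s^\ell\quad(s\in\Theta).\tag{2}$$

The number $\lambda(y_t)$ is bounded, because $\lambda$ vanishes on every $g$ with $n_g\ge\beta$. Unfolding the cycle writes $y_t$ as a sum of terms $(\mathbf 1_s,x)$, one for each occurrence of an action $a$ in $z_t$. Here $x$ is the value of a tree starting with $a$, so
$$\lambda(\mathbf 1_s,x)\ \ge\ \kappa(s)-\tfrac1b\big(\ell'\cdot e(a)+\mathrm{ch}(a)\cdot h_{\ell'}\big).$$
The right side is a nonnegative integer multiple of $1/b$. It is zero only if $s\in S'$ and $a$ is $\ell'$-optimal. Hence all but at most $b\lambda(y_t)$ actions of $z_t$ are of this kind.

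By (2), these actions have all their children in $\Theta$, and those with source in $\Theta$ are $\ell$-optimal. The same argument at time $t-1$ shows that only boundedly many individuals at time $t$ lie outside $\Theta$. □

**Lemma 5.4.** *The set $D\cap W$ contains a configuration of bounded norm.*

*Proof.* Take $\Gamma=\Gamma(\Theta,\ell)$ from Lemma 5.3. We construct a cycle through a bounded configuration $y_0'$ with
$$y_0'-y_0\in\mathbb Z\Gamma.\tag{3}$$
This suffices. We have $y'_0\in W$ by Lemma 5.2, and (3) gives $y_0'\preceq y_0+h\in D$ for some $h\in\mathbb N\Gamma$.

*Step 1: Cutting the cycle into blocks.* Call an action *ordinary* if it is $\ell$-optimal with source in $\Theta$. Put $\Pi=\{s\in\Theta:s\to_\ell s\}$ and $d=|S|$. By transitivity, a $\to_\ell$-path within $\Theta\setminus\Pi$ repeats no state.

A *block* is a partial tree of ordinary actions, rooted in $\Pi$, in which a child is expanded exactly when its state is outside $\Pi$. A block has at most $d$ levels of actions, so there are boundedly many blocks. Let $\mu_j\in\mathbb N^A$ be level $j$ of the block $\mu$.

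Match children with individuals periodically along the cycle. Cut the resulting forest immediately above every individual whose state is in $\Pi$. Some pieces are blocks.

Every action in any other piece is within distance $2d$ of a non-ordinary action. Indeed, moving upwards for at most $d$ steps, we meet either a non-ordinary action or the root of the piece. In the latter case the piece contains a non-ordinary action, and a topmost one has depth at most $d$.

Let $m_\mu(t)$ count the pieces equal to $\mu$ that start at time $t$, and let $c_t$ collect the actions at time $t$ in the remaining pieces. Then
$$z_t=c_t+\sum_\mu\sum_{0\le j<d}m_\mu(t-j)\,\mu_j,\tag{4}$$
and $c_t$ is bounded by Lemma 5.3.

Let $\Delta$ be the restriction of $\mathrm{ch}-\mathrm{src}$ to $\Pi$, and put $\Delta(\mu)=\sum_j\Delta(\mu_j)$. The periodic sequence $(c,m)$ has two properties:

- (B1) $\mathrm{ch}(c_t)$ and $\mathrm{src}(c_{t+1})$ agree outside $\Pi$.
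- (B2) The sum of $\Delta(c_t)+\sum_\mu m_\mu(t)\Delta(\mu)$ over a period is zero.

*Step 2: Making waiting free.* For each $s\in\Pi$, fix a waiting action $w_s$ and put $u_s=e(w_s)/(b-1)$. This is the value of waiting for ever, so it is an integer point of $P_s^\ell$. For $s\notin\Pi$, let $u_s$ be any vertex of $P_s^\ell$. For an action $a$ with source $s$, define
$$\bar e(a)=e(a)+\sum_{s'}\mathrm{ch}(a)(s')\,u_{s'}-b\,u_s,$$
and extend $\bar e$ additively to multisets. Then $\bar e(w_s)=0$. If $a$ is ordinary, then $\bar e(a)/b$ is a difference of two points of $P_s^\ell$, so $(0,\bar e(a))$ lies in the linear span of $\Gamma$.

For a block $\mu$, put
$$\bar e(\mu)=\sum_i b^{-i}\bar e(\mu_i),\qquad \tau_{\mu,j}=\sum_{i\ge j}b^{j-i-1}\bar e(\mu_i).$$
Let $(\rho_t)$ be the unique periodic solution of
$$\rho_{t+1}=b\rho_t-\bar e(c_t)-\sum_\mu m_\mu(t)\,\bar e(\mu).\tag{5}$$
Telescoping in (1) gives $r_t-\sum_sN_t(s)u_s=\sum_{i\ge0}b^{-i-1}\bar e(z_{t+i})$. Separating the blocks that started before time $t$, we obtain
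$$y_t=\sum_sN_t(s)\,(\mathbf 1_s,u_s)+\Big(0,\ \rho_t+\sum_\mu\sum_{1\le j<d}m_\mu(t-j)\,\tau_{\mu,j}\Big).\tag{6}$$
In particular, $\rho_t\in b^{-d}\mathbb Z^k$.

The vectors in the span of $\Gamma$ with entries in $b^{-d}\mathbb Z$ form a lattice in which $\mathbb Z\Gamma$ has a finite index $\delta$. This index is bounded, since $G$ has finitely many subsets. We have
$$\delta(0,\bar e(\mu)),\quad \delta(0,\tau_{\mu,j}),\quad \delta(\mathbf 1_s,u_s)\ \in\ \mathbb Z\Gamma\qquad(s\in\Theta).\tag{7}$$

*Step 3: Carrying.* If $m_\mu(t+1)\ge\delta b$, a *$\mu$-carry* subtracts $\delta b$ from $m_\mu(t+1)$, adds $\delta$ to $m_\mu(t)$, and subtracts $\delta\bar e(\mu)$ from $\rho_{t+1}$. Times are taken modulo the period. A carry preserves (5) and all residues of $m$ modulo $\delta$. It lowers the total of $m_\mu$ over a period by $\delta(b-1)$.

Perform carries until all $m_\mu(t)<\delta b$, and let $k_\mu$ be the number of $\mu$-carries. The resulting sequence satisfies
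$$\sum_{t\text{ in a period}}\Big(\Delta(c_t)+\sum_\mu m_\mu(t)\Delta(\mu)\Big)+\delta(b-1)\sum_\mu k_\mu\Delta(\mu)=0.\tag{8}$$
The $\rho_t$ are now bounded, as they solve (5) periodically with bounded inputs.

If $k_\mu>0$, then some $m_\mu(t)\ge\delta$. In any periodic sequence with such an entry, we can perform the inverse of a $\mu$-carry. The inverse creates another such entry, so it can be repeated any number of times.

*Step 4: Shortening.* After carrying, the tuples
$$\nu_t=\big(c_t,\ \rho_t,\ m(t-d+1),\dots,m(t)\big)$$
range over a computable finite set. They form a closed walk. Let $E$ be its set of edges.

Consider the following integer linear system. It has a positive multiplicity for each edge of $E$, and a natural number $k'_\mu$ for each block that has a count of at least $\delta$ in some node of the walk. For other blocks, $k'_\mu=0$. It requires flow conservation at each node. It also requires Equation (8) with $k'$ for $k$, each node being counted according to its outgoing multiplicity.

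Our walk is a solution. Only finitely many such systems can arise, they can be listed, and their solvability is decidable. Hence there is a bounded solution. An Euler tour from $\nu_0$ turns it into a sequence $(c',m',\rho')$ of bounded period that satisfies (B1) and (5). The tour visits every node of the old walk, so we can perform $k'_\mu$ inverse $\mu$-carries for each $\mu$. The sequence then satisfies (B2) as well, and is still bounded.

*Step 5: Reassembling.* Define $z'_t$ by (4). By (B1) and the shape of blocks, $\mathrm{ch}(z'_t)$ and $\mathrm{src}(z'_{t+1})$ agree outside $\Pi$. For $s\in\Pi$, their differences sum to zero over a period, by (B2). There are therefore bounded periodic natural numbers $n_s(t)$ with
$$n_s(t+1)-n_s(t)=\mathrm{ch}(z'_t)(s)-\mathrm{src}(z'_{t+1})(s).$$
Add $n_s(t)$ copies of $w_s$ to $z'_t$. Sources and children now match everywhere. Put $N'_t=\mathrm{src}(z'_t)$. By adding a constant below $\delta$ to each $n_s$, we arrange that $N'_0(s)\equiv N_0(s)\pmod\delta$ for $s\in\Pi$.

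Put $r'_t=\sum_{i\ge0}b^{-i-1}e(z'_{t+i})$ and $y'_t=(N'_t,r'_t)$. This sequence is bounded and periodic, and it obeys the step equation. It also satisfies (6), since $\bar e(w_s)=0$.

Compare (6) at time zero with the same formula for the original cycle.

- We have $c'_0=c_0$, so $N'_0$ and $N_0$ agree outside $\Theta$.
- We have $m'_\mu(-j)\equiv m_\mu(-j)\pmod\delta$ for $0\le j<d$. Hence $N'_0$ and $N_0$ agree modulo $\delta$ on $\Theta\setminus\Pi$, as they do on $\Pi$.
- The difference $\rho'_0-\rho_0$ is an integer combination of the vectors $\delta\bar e(\mu)$.

By (7), Equation (3) holds. In particular, $y'_0$ is integral, and the step equation makes every $y'_t$ integral. So $(y'_t)$ is the required cycle. □

### 5.4 From Small Cycles to a Decision Procedure

*Proof of Theorem 5.1.* Lemma 5.2 provides regular witnesses. To compute $W$, start with $B=\emptyset$ and repeat the following, with $U=B+\mathbb NG$ and $D=C\setminus U$.

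1. If some $y\in D$ has a successor in $U$, then add $y$ to $B$. This is a Presburger test, and such a $y$ belongs to $W$.
2. Otherwise, compute the bound of Lemma 5.4. Use Lemma 5.2 to test all elements of $D$ within that bound for membership in $W$. If one belongs to $W$, then add it to $B$.
3. If neither step adds an element, then return $U$.

Always $U\subseteq W$, and the loop ends by Lemma 2.2. At that point $D$ contains no cycle, by Lemma 5.4. An element of $D\cap W$ would reach a cycle through elements of $W\subseteq C$, and hence without leaving $D$. So $U=W$. □

**Theorem 5.5.** *Given a branching system, a state $s$, and a query $Q$, it is decidable whether $X_s$ meets $Q$. If it does, then a regular tree from $s$ with value in $Q$ can be computed.*

*Proof.* We may assume that $Q$ is a conjunction of inequalities. Apply their linear forms to the payoffs and scale. The query becomes $x\ge\theta$, strictly in the coordinates of some set $I$, where $\theta$ and all vertices of the polytopes $P_{s'}$ are integral.

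Let $T_n$ be the set of configurations $(N,r)$ whose individuals have trees of total value at least $r+b^{-n}\mathbf 1_I$. The query is satisfiable exactly when $(\mathbf 1_s,\theta)\in\bigcup_nT_n$.

For each coordinate $i$, add a *slack state* whose actions have that state as their only child and have payoffs $-j\mathbf 1_i$, for $0\le j<b$. Its set of values is $[-1,0]\mathbf 1_i$. Thus $(N,r)\in T_0$ exactly when $(N+N',r+\mathbf 1_I)\in W$ for some population $N'$ of slack states. By Theorem 5.1, $T_0$ is effectively Presburger.

Splitting trees at their roots shows that $T_{n+1}$ is the set of predecessors of $T_n$. So every $T_n$ is effectively Presburger. These sets increase with $n$. They lie in the cone generated by $G$ and the vectors $(0,-\mathbf 1_i)$, and they are closed under adding these generators. By Lemma 2.2, we eventually find an $n$ with $T_{n+1}=T_n$. The chain is constant from there on, which decides the query.

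If the answer is positive, then some tree has value at least $\theta+b^{-n}\mathbf 1_I$. Scaling by $b^n$ and adding slack individuals turns this into membership in the set $W$ of the scaled system. Theorem 5.1 gives a regular witness, which can be found by enumeration. □

Theorem 3.1 follows from Theorems 4.1 and 5.5.

## 6 FROM COUNTER MACHINES TO MULTIPLE OBJECTIVES

A *vector addition system with states* (VASS) has finitely many control states and counters $1,\dots,n$, initially zero. A transition increments one counter, decrements one counter, or changes none. Counters must stay nonnegative. Deciding whether a VASS has an infinite run is EXPSPACE-hard [10, 17]. We may assume that every control state has an outgoing transition, by adding decrements of a fresh counter that is never incremented.

**Key Reduction.** We build a branching system with base $4$ and payoffs in $\mathbb Z^n$. Its states are the control states and one *token* state for each counter $c$.

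- Each VASS transition is an action with the next control state as a child.
- An increment of $c$ has a $c$-token as a second child.
- A decrement of $c$ has payoff $-\mathbf 1_c$.
- A $c$-token may wait, with itself as its only child. It may also *fire*, with no children and payoff $\mathbf 1_c$.

All other payoffs are zero. A tree from the initial control state has one infinite branch of control states, its *spine*.

**Lemma 6.1.** *The spines of the trees of value zero are exactly the infinite runs of the VASS.*

*Proof.* Given a run, fire one $c$-token at the depth of each decrement of $c$, and let all other tokens wait. The payoffs cancel at every depth.

Conversely, fix a tree of value zero and a counter $c$. At depth $t$, let $n_t$ be the number of $c$-tokens, let $f_t$ be the number that fire, and let $d_t\in\{0,1\}$ indicate a decrement of $c$. Put
$$R_t=\sum_{j\ge t}4^{t-1-j}(f_j-d_j).$$
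Then $R_0=0$ and $R_{t+1}=4R_t+d_t-f_t$, so every $R_t$ is an integer.

Each token fires at most once, and at most one is created per level. Hence $-1/3\le R_t\le n_t/4+1/12$, and integrality gives $0\le R_t\le n_t$. Nonnegativity and the recurrence imply $R_t\ge\sum_{j<t}(d_j-f_j)$. The value of the counter after $t$ transitions is therefore
$$n_t+\sum_{j<t}(f_j-d_j)\ \ge\ n_t-R_t\ \ge\ 0.\qquad\square$$

We realise this system as a fair-coin MDP of polynomial size. Each action tosses two coins. Each child receives one of the four results. If the payoff is $\pm\mathbf 1_c$, then one further result leads to a state $c^\pm$. The remaining results lead to a neutral state. One more toss then selects an absorbing state, labelled by a subset of $[n]=\{1,\dots,n\}$:

- the neutral state selects $\emptyset$ or $[n]$;
- $c^+$ selects $\{c\}$ or $[n]$;
- $c^-$ selects $\emptyset$ or $[n]\setminus\{c\}$.

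Absorption is almost sure, and pure strategies correspond to trees. Let $\varphi_c$ be the objective of reaching a label that contains $c$, and $\bar\varphi_c$ that of reaching a label that does not. A tree of value $x$ satisfies them with probabilities $(1+x_c)/2$ and $(1-x_c)/2$. All $2n$ probabilities are at least $1/2$ exactly when $x=0$. Lemma 6.1 thus gives the following.

**Theorem 6.2.** *Given a fair-coin MDP and a list of sets of absorbing states, it is EXPSPACE-hard to decide whether a pure strategy reaches each set with probability at least $1/2$.*

With randomisation, the same problem is solvable in polynomial time [11].

Theorem 3.1 compares strategies with given rational bounds. The next result shows that it does not extend to optima under constraints.

**Theorem 6.3.** *Consider a fair-coin MDP with reachability objectives $\varphi_1,\dots,\varphi_k,\psi_1,\psi_2$. Among the pure strategies with $\Pr(\varphi_i)\ge1/2$ for all $i$, maximise $(\Pr(\psi_1),\Pr(\psi_2))$ lexicographically. Even on instances where the optimum exists, it is undecidable*

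1. *whether the optimal probability of $\psi_2$ is positive, and*
2. *whether a pure finite-memory strategy attains the optimum.*

*Proof.* We reduce from halting for deterministic counter machines [19]. After each non-halting instruction, let the machine increment an extra counter and move its contents to a second extra counter and back. If the machine does not halt, then its original instructions recur with unbounded gaps. Its sequence of instructions is then not ultimately periodic.

Turn the machine into a VASS by letting every instruction "decrement if positive, otherwise jump" take its jump without a test. Give the halting state an idle loop. Build the MDP and the threshold objectives above. Let $\psi_1$ be to reach some state $c^-$, and let $\psi_2$ be to reach the halting state.

By Lemma 6.1, the spines of feasible strategies are the infinite runs of the VASS. Both new probabilities depend only on the spine, and $\Pr(\psi_1)$ is the sum of $4^{-t-1}$ over its times $t$ of decrement.

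Any VASS run other than the machine's run first deviates from it by omitting a possible decrement, say at time $t$. It loses $4^{-t-1}$ there and regains at most a third of this later. So the optimum exists, and its spine is the machine's run. This proves (1).

If the machine halts, then an optimal strategy follows its finite computation and afterwards lets all tokens wait. This needs finite memory. Otherwise, the optimal spine is not ultimately periodic, whereas the spine of every pure finite-memory strategy is. This proves (2). □

## 7 RELATED WORK

**Multi-objective Model Checking and RL.** Courcoubetis and Yannakakis [7] optimise weighted sums of ω-regular objectives, and Etessami et al. [11] solve multi-objective queries for randomised strategies. Hahn et al. [14] give reward translations for weighted and lexicographic preferences. Main and Randour [18] relate the payoffs of randomised strategies to mixtures of pure ones. Set-valued Bellman iteration for pure strategies goes back to White [25] and underlies Pareto Q-learning [23]. It need not terminate over an infinite horizon.

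**Pure Strategies.** Achievability by pure stationary strategies is NP-complete [5, 9], and Delgrange et al. [9] also handle a prescribed memory bound. Without such a bound, undecidability is known for multi-objective stochastic games [6] and for nested probabilistic branching-time properties [3].

The closest positive result that we know is due to Chatterjee, Forejt, and Wojtczak [4]. They prove decidability and finite-memory sufficiency for multi-objective discounted graphs with inverse-integer discount factors, which may differ between objectives. Tracking a rescaled outstanding payoff comes from this line of work [2, 4]. In a graph, a pure strategy has one history of each length, and the outstanding payoff ranges over a finite set. In our setting both the number of histories and the outstanding payoff are unbounded. Bertrand et al. [1] compute the probability that the discounted sum of a run equals a target, which is a condition on single runs rather than on expectations.

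**Counter Systems.** The search in Lemma 5.2 is the finite reachability tree of well-structured systems [12, 15]. Computing an upward-closed set by repeatedly testing its complement follows Valk and Jantzen [22]. Separating large from small quantities, and shortening cycles through integer circulations, follow Rackoff [21] and Kosaraju and Sullivan [16]. Step 2 of Lemma 5.4 is potential-based shaping [20]. Our systems are not VASS, because all individuals move at once and the debt is multiplied at each step. The stable faces of Lemma 5.3 and the carries of Lemma 5.4 address these two differences.

## 8 CONCLUSION

In MDPs whose nonzero transition probabilities are powers of $1/b$, rational linear queries on multiple ω-regular objectives are decidable for pure strategies, and finite memory suffices to meet them. This holds although the achievable sets can be fractal and their constrained optima can encode arbitrary computations.

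The procedure needs the MDP as input, so it is a synthesis method rather than a learning method. We have not matched the EXPSPACE lower bound with an upper bound. Arbitrary rational probabilities lie outside the theorem: finite memory fails there, and any decision procedure would also solve the target discounted-sum problem.
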